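# How Much Noise Makes Ideal Transition Probabilities Unnecessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

I2Q replaces the transition probabilities that an agent experiences by *ideal* ones, which lets it escape the poor fixed points of independent Q-learning. In its differential games, transition noise is an obstacle to this replacement. We ask how much of the same noise would remove the poor fixed points by itself. For $N$ agents and Gaussian noise, the critical ratio of noise to action size is $\sqrt N$, up to a factor $O(\log N)$, however long the horizon. Above this ratio, with step size $h$ and horizon $1/h$, every fixed point is within $O(\sqrt h)$ of the ideal value for every Lipschitz reward, and is exactly optimal for concave rewards. Independent policy gradient learners with exact critics converge to such a value from any initialization. Below this ratio, even a linear reward with no coupling between agents admits a fixed point with constant loss. The proof rests on a gradient estimate that is only logarithmic in the dimension.

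## 1 Introduction

Independent learners in a cooperative task can settle on a joint policy that no single agent can improve, although the team could do much better. Jiang and Lu [5] address this with ideal transition probabilities, under which the teammates answer each action of an agent optimally. Their algorithm, I2Q, recovers these probabilities in deterministic environments. A later survey [7] lists their recovery in stochastic environments as an open question.

I2Q is illustrated on differential games in which each agent moves one coordinate by $ha_i+\xi z_i$, where $a_i$ is its action and $z_i$ is noise. As $\xi$ grows, I2Q becomes less reliable, because it mistakes luck for the help of teammates. With Gaussian noise, every state neighbors every other, so its exact rule for choosing the next state ignores the agent's action altogether. However, noise also smooths the value function, which weakens the interaction between the agents' actions. This suggests a question that, to our knowledge, has not been asked: *how large must $\sigma=\xi/h$ be before the real transition probabilities are as good as the ideal ones?*

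It is not clear that any fixed $\sigma$ suffices. Smoothing leaves a small interaction at every step, and these errors can accumulate over the horizon. Moreover, a discontinuous policy produces a rough value function, which can in turn justify that policy.

We show that a fixed ratio does suffice, and determine it up to a logarithm.

- If $\sigma\le c\sqrt N$, rough value functions can sustain themselves. A large team can then be at a fixed point while moving almost at full speed in the wrong direction (Theorem 1).
- If $\sigma\ge250\sqrt N\log_2(4N)$, every fixed point is nearly optimal, however many local optima the reward has (Theorem 2). Simultaneous independent gradient updates reach this guarantee (Theorem 3).

These statements concern Gaussian noise. A finite ratio also suffices for the uniform noise of [5] (Theorem 4).

## 2 Related Work

**Decentralized optimality.** Distributed Q-learning [10] and I2Q [5] reach the team optimum in deterministic environments. BQL [6] and the method of Yongacoglu, Arslan and Yüksel [15] cover finite stochastic games by trying out policies in synchronized phases. Alternating Q-learning [14] guarantees only an equilibrium. We study when the unmodified fixed points are already nearly optimal.

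**Quality of equilibria.** Smoothness arguments [13] bound the loss of an equilibrium by summing unilateral deviations, a step that we also use. The closest result, by Zhang et al. [16], treats decoupled dynamics and gives a constant-factor guarantee. It requires a smoothness inequality for the rewards and policies that see only local states. We allow every Lipschitz reward and policies that see the full state, and obtain a vanishing loss. In repeated coordination games, asynchronous moves are another way to remove poor equilibria [9].

**Policy gradient.** Bhandari and Russo [2] prove global optimality assuming that the one-step objective has no suboptimal stationary points. Spurious local optima do occur for nonlinear policies in linear-quadratic control [3]. In continuous time, Zhou and Lu [17] prove that critical points are optimal under uniformly elliptic noise, smooth data and a strongly concave Hamiltonian. Their regime corresponds to $\xi\asymp\sqrt h$, so that $\sigma\to\infty$. Here $\sigma$ stays bounded, the limiting problem is deterministic, and policies need only be measurable.

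**Analytic tools.** Comparison with smooth test functions, and the rate $\sqrt h$, come from the theory of monotone approximation schemes [1, 4]. Selecting an equilibrium is not a monotone operation, and our main lemma supplies a substitute for monotonicity. Our gradient estimate starts from a Li–Yau type bound [12], obtained from the semiconvexity of the logarithm of a Gaussian convolution (see [11]). It then uses a stochastic analogue of an argument of Khanin, Khmelev and Sobolevskii [8], who show that the average velocity of an action minimizer changes by at most a constant when the time scale is halved.

## 3 Method

We first define the game and the fixed points of independent Q-learning. Then we construct poor fixed points under weak noise and rule them out under strong noise. Finally, we discuss the assumptions.

### 3.1 Preliminaries

There are $N\ge2$ agents, who all observe the state $s\in\mathbb R^N$. Under the joint action $\boldsymbol a\in\mathcal A=[-1,1]^N$, the next state is

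$$s'=s+h\boldsymbol a+\xi z,\qquad \sigma=\xi/h>0,$$

where $z$ is a fresh standard Gaussian vector. The shared reward $r(s)$ is $G$-Lipschitz in the Euclidean norm, with $G>0$. Policies are Borel. Values are normalized as $V^{\boldsymbol\pi}=(1-\gamma)\mathbb E\sum_t\gamma^tr(s_t)$, so that

$$|V^{\boldsymbol\pi}-r|\le B:=G\sqrt N(h+\xi)/(1-\gamma).$$

Call a Borel function $V$ *admissible* if $V-r$ is bounded. For such $V$, write

$$Q^V(s,\boldsymbol a)=(1-\gamma)r(s)+\gamma\,\mathbb E V(s+h\boldsymbol a+\xi z),\qquad \mathcal TV=\max_{\boldsymbol a}Q^V(\cdot,\boldsymbol a).$$

The optimal value $V^*$ is the unique admissible fixed point of the contraction $\mathcal T$. Q-learning on the ideal transition probabilities has the solution $Q_i(s,a_i)=\max_{\boldsymbol a_{-i}}Q^{V^*}(s,\boldsymbol a)$ [5, proof of Theorem 1]. Thus the ideal value $\max_{a_i}Q_i$ equals $V^*$.

On the real transition probabilities of a product Markov policy $\boldsymbol\pi$, agent $i$ has instead

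$$Q_i^{\boldsymbol\pi}(s,a_i)=\mathbb E_{\boldsymbol a_{-i}\sim\boldsymbol\pi_{-i}(s)}Q^{V^{\boldsymbol\pi}}(s,\boldsymbol a).$$

We call $\boldsymbol\pi$ a ***fixed point*** of independent Q-learning if every $\pi_i(s)$ is supported on maximizers of $Q_i^{\boldsymbol\pi}(s,\cdot)$. These are the Markov perfect equilibria, pure or mixed.

We say that ideal transition probabilities are ***unnecessary at ratio $\sigma$*** if, for every Lipschitz reward,

$$\sup_{\text{fixed points }\boldsymbol\pi}\ \sup_s\big(V^*(s)-V^{\boldsymbol\pi}(s)\big)\to0\quad\text{as }h=1-\gamma\to0,\ \ \xi=\sigma h.$$

In this limit, the actions move the state a constant distance within the horizon, while the accumulated noise tends to zero.

### 3.2 Weak Noise

*Can independent learners be trapped when there is nothing to coordinate?* In the following game, the reward is an average of positions, so it is optimal for every agent to play $+1$ at all times.

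**Theorem 1.** *For every integer $k\ge2$ and every $\theta\in(0,1]$, there is $c>0$ with the following property. Suppose $N\ge k$, $\sigma\le c\sqrt N$ and $\gamma\ge1-c$. Let $n=\lfloor N/k\rfloor$ and $r(s)=\frac1{kn}\sum_{i\le kn}s_i$. Then some deterministic fixed point $\boldsymbol\pi$ satisfies*

$$V^*(s)-V^{\boldsymbol\pi}(s)\ge\Big(2-\frac2k-\theta\Big)\frac{\gamma h}{1-\gamma}\qquad\text{for all }s.$$

*Proof.* Split the first $kn$ agents into $k$ groups of size $n$. The remaining agents will not affect any value, and play $0$. Let $t\in\mathbb R^k$ be the vector of group means of $s/h$. Then $t'=t+\bar a+\zeta$, where $\bar a$ and $\zeta$ are the group means of $\boldsymbol a$ and $\sigma z$. With $\ell(t)=\frac1k\sum_jt_j$, we have $r=h\ell(t)$, and hence for every policy

$$V^{\boldsymbol\pi}(s)=h\ell(t)+\gamma h\,\mathbb E\sum_{m\ge0}\gamma^m\ell(\bar a_m).\tag{1}$$

In particular, $V^*=r+\gamma h/(1-\gamma)$.

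*The policy.* Put $\eta=\theta/16$. Choose a lattice $\Gamma\subset\mathbb R^k$ with covering radius at most $\eta$ and no nonzero point on a coordinate axis. A small multiple of a generic rotation of $\mathbb Z^k$ works. Let $X$ be the set of vectors of length at most $2$ on the coordinate axes. Choose $\delta\in(0,\eta)$ such that every nonzero lattice point is more than $4\delta$ from $X$. Since $\mathbb E|\zeta|^2\le k\sigma^2/n\le2k^2c^2$, we can choose $c\le\eta$ so that $\Pr(|\zeta|>\delta)\le\eta$.

Define the speed

$$v(t)=\begin{cases}v_+=-1+2/k+13\eta&\text{if }\operatorname{dist}(t,\Gamma)\le\delta,\\ v_-=-1+3\eta&\text{otherwise.}\end{cases}$$

Let $T(t)$ be the lattice point nearest to $t+v(t)\mathbf 1$, with lexicographic tie-breaking. The function $f(t)=\ell(T(t)-t)$ is $\Gamma$-periodic, with $|f-v|\le\eta$ and $|f|\le1$. Let $y_0$ maximize the continuous function

$$F(y)=\ell(y)+\gamma\,\mathbb Ef(y+\zeta)$$

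over $|y|\le2\delta$. Every agent of group $j$ plays coordinate $j$ of $T(t)+y_0-t$. This action is within $3\eta$ of $v(t)$, so it lies in $[-1,-1+2/k+\theta]\subset[-1,1]$. By (1), the policy has the stated loss.

*It is a fixed point.* At every time after the first, $t$ is distributed as $y_0+\zeta$ modulo $\Gamma$, whatever the initial state. So (1) gives $V^{\boldsymbol\pi}=h[\ell(t)+\gamma f(t)]+\text{const}$, and

$$Q^{V^{\boldsymbol\pi}}(s,\boldsymbol a)=(1-\gamma)r(s)+\gamma hF(t+\bar a)+\text{const}.$$

A unilateral deviation changes $\bar a$ by some $d\in X$. Since $F(y+p)=F(y)+\ell(p)$ for $p\in\Gamma$, it remains to show that $F(y_0+d)\le F(y_0)$.

If $|y_0+d|\le2\delta$, this holds by the choice of $y_0$. Otherwise $y_0+d$ is more than $2\delta$ from every lattice point. Use $|f-v|\le\eta$, $\Pr(|\zeta|>\delta)\le\eta$ and $1-\gamma\le\eta$, which together cost at most $4\eta$. We get

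$$F(y_0+d)\le\Big(2\eta+\frac2k\Big)+(v_-+4\eta)=v_+-4\eta\le F(0)\le F(y_0).\qquad\square$$

The team hops along a lattice. A lone deviator pushes it off the lattice, which triggers a collective step backward. Taking $k=2$ and $\theta=1/2$ shows that ideal transition probabilities are not unnecessary at any $\sigma\le c\sqrt N$, for an absolute constant $c$. For large $k$ and small $\theta$, the loss approaches $2\gamma h/(1-\gamma)$, which is the loss of the worst possible policy.

### 3.3 Strong Noise

*How much noise excludes every such trap?* We prove a bound that needs only first-order optimality. Call an admissible $V$ ***$\varepsilon$-critical*** if, for each $s$, there is a distribution $\mu_s$ on $\mathcal A$ with

$$V(s)=\mathbb E_{\boldsymbol a\sim\mu_s}Q^V(s,\boldsymbol a),\qquad \mathbb E_{\boldsymbol a\sim\mu_s}\langle\nabla_{\boldsymbol a}Q^V(s,\boldsymbol a),\boldsymbol b-\boldsymbol a\rangle\le\varepsilon\quad\forall\,\boldsymbol b\in\mathcal A.\tag{2}$$

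Here $\varepsilon\ge0$. The value of a fixed point is $0$-critical with $\mu_s=\boldsymbol\pi(s)$. Indeed, each maximizer $a_i$ satisfies $\partial_{a_i}Q_i^{\boldsymbol\pi}(s,a_i)(b_i-a_i)\le0$, and we take expectations and sum over $i$.

**Theorem 2.** *Suppose $0.99\le\gamma<1$ and $\sigma\ge250\sqrt N\log_2(4N)$. Then every $\varepsilon$-critical $V$ satisfies*

$$V^*-V\le\frac{15\,G N^{3/4}\,\xi}{\sqrt{1-\gamma}}+\frac{2\varepsilon}{1-\gamma}.\tag{3}$$

*If $r$ is concave, the first term can be omitted, and every fixed point is exactly optimal.*

*Proof.* See Appendix A. $\square$

For a fixed point with $h=1-\gamma$, the bound is $15GN^{3/4}\sigma\sqrt h$. Thus ideal transition probabilities are unnecessary at all these ratios. The theorem covers the reward of [5, Section 4.2], whose narrow optimum is surrounded by a ring of suboptimal maxima.

The proof shows that if a smooth function lies below $V$, then its backup under any *joint* action lies below $V$ up to a small error. So $V$ withstands joint deviations, although it was only tested against individual ones. The difficulty is that noise can reach rare states of very high value, whose pull may dominate the gradient. Lemmas 1 and 2 show that a critical value function cannot sustain such contrasts.

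*Do independent learners reach a critical value?* Algorithm 1 is independent deterministic policy gradient with exact critics. It is an idealized form of IDDPG, the baseline of [5].

---

**Algorithm 1.** Independent policy gradient for each agent $i$

1. Initialize an arbitrary deterministic policy $\pi_i^0$.
2. For $m=0,1,\ldots$, simultaneously with the other agents:
   - Evaluate $Q_i^{\boldsymbol\pi^m}$ on the real transition probabilities.
   - For every $s$, set $\pi_i^{m+1}(s)=\operatorname{clip}\big(\pi_i^m(s)+\kappa\,\partial_{a_i}Q_i^{\boldsymbol\pi^m}(s,\pi_i^m(s)),-1,1\big)$.

---

**Theorem 3.** *Under the hypotheses of Theorem 2, let $0<\kappa\le\sigma^2/(G\xi+2B)$. From every initialization, $V^{\boldsymbol\pi^m}$ increases pointwise to a function $V$ that satisfies (3) with $\varepsilon=0$. If $r$ is concave, then $V=V^*$.*

*Proof.* See Appendix A. $\square$

### 3.4 Assumptions

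The first assumption is Gaussian noise. The games of [5] use uniform noise, for which both regimes still occur.

**Theorem 4.** *Let $z$ be uniform on $[-1,1]^N$. Then Theorem 1 holds unchanged. If $0.99\le\gamma<1$ and $\sigma\ge800N^2\,32^N$, the value of every fixed point satisfies (3) with $\varepsilon=0$.*

*Proof.* See Appendix A. $\square$

This sufficient ratio is independent of the horizon, but its dependence on $N$ is crude. We determine the order of the critical ratio, up to a logarithm, only for Gaussian noise.

The second assumption is that positions range over $\mathbb R^N$, whereas [5] clips them to a box. We do not treat this boundary. The experiments there also have $\sigma\le0.5$, far below our sufficient ratios, so our results are compatible with the reported failure of IDDPG.

Finally, agents observe the full state, and Theorem 3 uses exact critics. We make no claim about sample complexity.

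## 4 Closing Remarks

We have shown that in the differential games of I2Q, without walls and with Gaussian noise, ideal transition probabilities become unnecessary at a noise-to-action ratio between $c\sqrt N$ and $250\sqrt N\log_2(4N)$. Below this range, poor fixed points exist even for a decoupled linear reward. Above it, no Lipschitz reward has one.

*Noise makes the ideal transition probabilities hard to model, but enough of it removes the need to model them. It remains open whether the logarithm can be removed, whether uniform noise has the same critical order, and what happens when the noise reaches only some coordinates of the state.*

## A Proof

We use the rescaled state $x=s/\xi$ and action $a=\boldsymbol a/\sigma$. Then $x'=x+a+z$, with $a\in\mathcal C=[-1/\sigma,1/\sigma]^N$ and $|a|\le\alpha:=\sqrt N/\sigma\le0.01$. The reward is $G_0$-Lipschitz with $G_0=G\xi$, and $\mathbb E|z|\le\sqrt N$. Write

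$$K_tU(x)=\mathbb EU(x+\sqrt t\,z),\qquad K=K_1.$$

Call $U$ *balanced* if it is positive and Borel, has at most linear growth, and satisfies $U/2\le KU\le2U$ everywhere.

**Lemma 1.** *If $U$ is balanced, then $|\nabla\ln KU|\le2.4\log_2(4N)$.*

*Proof.* For integers $t\ge1$, let $f_t=\ln K_tU$ and $L_t=\sup|\nabla f_t|$. By balance and the semigroup property, increasing $t$ by one changes $K_tU$ by a factor of at most $2$.

*Large scales.* The function $f_t(x)+|x|^2/(2t)$ is the logarithm of a Laplace transform, hence convex. With $p=\nabla f_t(x)$, this gives

$$2^t\ge\frac{K_{2t}U(x)}{K_tU(x)}=\mathbb Ee^{f_t(x+\sqrt tz)-f_t(x)}\ge\mathbb Ee^{\sqrt t\langle p,z\rangle-|z|^2/2}=2^{-N/2}e^{t|p|^2/4}.$$

So every $L_t$ is finite, and $L_t\le\sqrt{6\ln2}$ when $t\ge N$.

*Halving the scale.* Let $F=K_{2t}U$, so that $4^{-t}F\le U\le4^tF$. For a unit vector $v$ and $\lambda>0$, shifting the Gaussian gives

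$$\begin{aligned}
\mathbb E\big[U(x+\sqrt tz)e^{\lambda\langle v,z\rangle}\big]
&\le4^te^{\lambda^2/2}\,\mathbb EF(x+\sqrt tz+\lambda\sqrt t\,v)\\
&\le4^te^{\lambda^2/2+\lambda\sqrt tL_{2t}}K_tF(x)\\
&\le16^te^{\lambda^2/2+\lambda\sqrt tL_{2t}}K_tU(x).
\end{aligned}$$

Reweight the law of $z$ by $U(x+\sqrt tz)/K_tU(x)$. Under this law, $z$ has mean $\sqrt t\,\nabla f_t(x)$. Jensen's inequality therefore yields

$$\lambda\sqrt t\,\langle v,\nabla f_t(x)\rangle\le t\ln16+\lambda^2/2+\lambda\sqrt tL_{2t}.$$

Taking $\lambda=\sqrt{2t\ln16}$ gives $L_t\le L_{2t}+\sqrt{8\ln2}$. Descending from $t=2^{\lceil\log_2N\rceil}$, we obtain

$$L_1\le\sqrt{6\ln2}+\sqrt{8\ln2}\,\lceil\log_2N\rceil\le2.4\log_2(4N).\qquad\square$$

Define $DU(x)=\alpha\sup_{|y-x|\le\alpha}|\nabla KU(y)|$. Under the hypothesis of Theorem 2, it has three properties.

- **(D1)** $D(U+\lambda U')\le DU+|\lambda|DU'$ for all real $\lambda$.
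- **(D2)** $|KU(x+a)-KU(x)|\le DU(x)$ for all $a\in\mathcal C$.
- **(D3)** If $U$ is balanced, then $DU\le KU/100$.

The first two are immediate. For the third, Lemma 1 gives $\alpha L_1\le0.0096$, and $DU\le\alpha L_1e^{\alpha L_1}KU$.

**Lemma 2.** *Let $u\ge0$ be bounded and Borel, and put $w=Ku$. Let $\chi$ be Lipschitz, with $\inf\chi>0$ and $|K\chi-\chi|\le\chi/10$. If*

$$|u-w|\le3Du+w/100+\chi\tag{4}$$

*everywhere, then $2Du\le0.1u+0.3\chi$ everywhere.*

*Proof.* For $\lambda>0$, put $U_\lambda=u+\lambda\chi$ and $A_\lambda=w+\lambda\chi$. Call $\lambda$ *good* if $|u-w|\le0.4A_\lambda$ everywhere. All large $\lambda$ are good, since $u$ is bounded and $\inf\chi>0$.

If $\lambda$ is good, then $0.6A_\lambda\le U_\lambda\le1.4A_\lambda$. Also $0.9A_\lambda\le KU_\lambda\le1.1A_\lambda$. Thus $U_\lambda$ is balanced, as is $\chi$. By (D1) and (D3),

$$Du\le DU_\lambda+\lambda D\chi\le0.011A_\lambda+0.011\lambda\chi\le0.022A_\lambda.\tag{5}$$

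If moreover $\lambda\ge8$, then $A_\lambda\le2A_{\lambda/2}$ and $\chi\le A_{\lambda/2}/4$. So (4) gives

$$|u-w|\le(0.132+0.01+0.25)A_{\lambda/2}\le0.4A_{\lambda/2},$$

and $\lambda/2$ is good. Starting from a large power of two, we find that $4$ is good. Then (5) gives

$$2Du\le\frac{0.044}{0.6}(u+4\chi)\le0.1u+0.3\chi.\qquad\square$$

**Lemma 3.** *Assume the hypotheses of Theorem 2. Let $V$ be $\varepsilon$-critical and let $\phi\le V$ be admissible. Suppose that $\phi-\frac\Lambda2|x|^2$ is concave, where $\Lambda\ge0$, and that $R=\mathcal T\phi-\phi$ is $\beta$-Lipschitz. Then*

$$R\le2(V-\phi)+2\varepsilon+8\Lambda\alpha^2+5\beta\sqrt N.$$

*Proof.* Put $u=V-\phi$, $w=Ku$, $\Phi=K\phi$ and $e_0=\varepsilon+4\Lambda\alpha^2$. At a state $x$, let $b$ maximize $\Phi(x+\cdot)$ over $\mathcal C$, and let $a$ be distributed as in (2). Define

$$\Delta(x)=\gamma\,\mathbb E[\Phi(x+b)-\Phi(x+a)].$$

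The function $\Phi-\frac\Lambda2|x|^2$ is concave and $|b-a|\le2\alpha$. Hence

$$\Phi(x+b)-\Phi(x+a)\le\langle\nabla\Phi(x+a),b-a\rangle+2\Lambda\alpha^2.$$

Substituting $\nabla\Phi=\nabla KV-\nabla w$ and using the inequality in (2), we get

$$0\le\Delta\le e_0+2Du.\tag{6}$$

The equality in (2) reads

$$u(x)=R(x)-\Delta(x)+\gamma\,\mathbb Ew(x+a).\tag{7}$$

By (6), (7), (D2) and $1-\gamma\le1/100$,

$$|u-w|\le3Du+w/100+|R|+e_0.$$

Fix $x_0$. We may assume $R(x_0)>0$, since otherwise the claim at $x_0$ is trivial. Set

$$\chi(x)=R(x_0)+e_0+10\beta\sqrt N+\beta|x-x_0|.$$

Then $\chi\ge|R|+e_0$ and $|K\chi-\chi|\le\beta\sqrt N\le\chi/10$, so Lemma 2 applies. Since $w\ge0$, (7) and (6) give, at $x_0$,

$$R\le u+e_0+2Du\le1.1u+e_0+0.3\big(R+e_0+10\beta\sqrt N\big).$$

Rearranging yields $R\le2u+2e_0+5\beta\sqrt N$. $\square$

**Proof of Theorem 2.** *Concave rewards.* The operator $\mathcal T$ preserves concavity, because it maximizes a jointly concave function over a convex set. So $V^*=\lim_m\mathcal T^mr$ is concave. Let $M=\sup(V^*-V)$ and $\phi=V^*-M$. Then $R=(1-\gamma)M$ is constant, and Lemma 3 applies with $\Lambda=\beta=0$. Since $\inf(V-\phi)=0$, it gives $(1-\gamma)M\le2\varepsilon$.

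*General rewards, step 1: test functions.* Let $\rho=3N^{1/4}/\sqrt{1-\gamma}$ and $\Lambda=G_0/\rho$. With $Z$ standard Gaussian, define

$$\tilde r(x)=\mathbb Er(x+\rho Z)-G_0\rho\sqrt N.$$

Then $r-2G_0\rho\sqrt N\le\tilde r\le r$. Let $\mathcal F$ consist of the admissible $C^1$ functions whose gradient is bounded by $G_0$ and is $\Lambda$-Lipschitz. Gaussian integration by parts shows that $\tilde r\in\mathcal F$. For a constant action $a\in\mathcal C$, let

$$\mathcal S_a\phi(x)=(1-\gamma)\tilde r(x)+\gamma K\phi(x+a).$$

This operator maps $\mathcal F$ into itself, and $\mathcal S_a\phi\le\mathcal T\phi$. For $\phi\in\mathcal F$, the identity

$$(\mathcal T\phi-\phi)(x)=(1-\gamma)(r-\phi)(x)+\gamma\max_{b\in\mathcal C}\mathbb E[\phi(x+b+z)-\phi(x)]$$

shows that $\mathcal T\phi-\phi$ is Lipschitz with constant

$$\beta=2(1-\gamma)G_0+2\Lambda\sqrt N.$$

The same holds for $\mathcal S_a\phi-\phi$.

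*Step 2: one joint backup.* We claim that if $\phi\in\mathcal F$ and $\phi\le V$, then

$$\mathcal S_a\phi\le V+e_1,\qquad e_1=2\varepsilon+8\Lambda\alpha^2+7\beta\sqrt N.\tag{8}$$

Let $\psi=\mathcal S_a\phi$ and $M=\sup(\psi-V)$, which is finite. Put $R=\mathcal T(\psi-M)-(\psi-M)$. Since $\psi-\phi$ is $\beta$-Lipschitz, $\mathbb E|a+z|\le2\sqrt N$ and $\phi\le V$,

$$\begin{aligned}
R(x)&\ge(\mathcal S_a\psi-\psi)(x)+(1-\gamma)M\\
&=\gamma K(\psi-\phi)(x+a)+(1-\gamma)M\\
&\ge\gamma(\psi-V)(x)+(1-\gamma)M-2\beta\sqrt N.
\end{aligned}$$

On the other hand, Lemma 3 applied to $\psi-M$ gives

$$R(x)\le2\big(M-(\psi-V)(x)\big)+2\varepsilon+8\Lambda\alpha^2+5\beta\sqrt N.$$

Choosing a sequence of points along which $\psi-V\to M$ proves $M\le e_1$, which is (8).

*Step 3: iteration.* Applying (8) to $\phi-C$ shows that $\phi\le V+C$ implies $\mathcal S_a\phi\le V+\gamma C+e_1$. Hence, for any deterministic sequence $a_0,a_1,\ldots$ in $\mathcal C$,

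$$(1-\gamma)\,\mathbb E\sum_t\gamma^t\tilde r(x_t)=\lim_m\mathcal S_{a_0}\cdots\mathcal S_{a_{m-1}}\tilde r\,(x_0)\le V(x_0)+\frac{e_1}{1-\gamma}.\tag{9}$$

Let $J$ be the optimal value for the reward $r$ when the noise is removed. Under any policy, deleting the noise from a trajectory while keeping its actions changes the expected value by at most

$$\nu=G_0(1-\gamma)\sum_t\gamma^t\sqrt{Nt}\le G_0\sqrt{N/(1-\gamma)}.$$

So $V^*\le J+\nu$, while the supremum of the values of deterministic action sequences is at least $J-\nu$. With (9), this gives

$$V^*-V\le2\nu+2G_0\rho\sqrt N+\frac{e_1}{1-\gamma}.$$

Finally, $e_1\le2\varepsilon+14(1-\gamma)G_0\sqrt N+15\Lambda N$. Writing $Y=G_0N^{3/4}/\sqrt{1-\gamma}$ and using $\sqrt{1-\gamma}\le0.1$, the right-hand side is at most

$$(2+6+1.4+5)Y+\frac{2\varepsilon}{1-\gamma}.\qquad\square$$

**Proof of Theorem 3.** Write $V_m=V^{\boldsymbol\pi^m}$ and $Q_m=Q^{V_m}$. For a unit vector $v$, Gaussian integration by parts gives

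$$\partial_v^2KV_m(x)=\mathbb E[\partial_vr(x+z)\langle v,z\rangle]+\mathbb E\big[(V_m-r)(x+z)(\langle v,z\rangle^2-1)\big].$$

This is at most $G\xi+2B$ in absolute value. In the original action units, $\nabla_{\boldsymbol a}Q_m(s,\cdot)$ is therefore $1/\kappa$-Lipschitz.

Projection onto a cube acts on each coordinate separately. So the agents' updates together form one projected gradient step on $Q_m(s,\cdot)$. With $d=\boldsymbol\pi^{m+1}(s)-\boldsymbol\pi^m(s)$, the projection inequality gives $\langle\nabla_{\boldsymbol a}Q_m(s,\boldsymbol\pi^m(s)),d\rangle\ge|d|^2/\kappa$. Hence

$$Q_m(s,\boldsymbol\pi^{m+1}(s))\ge V_m(s)+\frac{|d|^2}{2\kappa}.$$

The evaluation operator of $\boldsymbol\pi^{m+1}$ is a monotone contraction, so $V_{m+1}(s)$ is at least the left-hand side. Since $|V_m-r|\le B$, the values increase to an admissible $V$, and $d\to0$ at every $s$.

By dominated convergence, $Q_m(s,\cdot)$ and its gradient converge pointwise to $Q^V(s,\cdot)$ and its gradient. The Lipschitz bound makes both convergences uniform on $\mathcal A$. Fix $s$, and let $\boldsymbol a$ be a limit point of $\boldsymbol\pi^m(s)$. Then $V(s)=Q^V(s,\boldsymbol a)$, and $\boldsymbol a$ is unchanged by a projected gradient step on $Q^V(s,\cdot)$. This is (2) with $\mu_s=\delta_{\boldsymbol a}$ and $\varepsilon=0$, so Theorem 2 applies. $\square$

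**Proof of Theorem 4.** The proof of Theorem 1 uses only that the noise coordinates are independent and centered, with a density and variance at most one. It therefore applies unchanged.

For the upper bound, let $K$ denote averaging over the uniform noise, and redefine

$$DU(x)=N\sup_{a\in\mathcal C}|KU(x+a)-KU(x)|.$$

Properties (D1) and (D2) are immediate. For (D3), let $U$ be balanced. The sum of three independent uniform variables on $[-1,1]$ has density at least $1/64$ on $[-5/2,5/2]$, while a single one has density $1/2$. So for $\|y-x\|_\infty\le3/2$,

$$U(y)\le2KU(y)\le2\cdot32^NK^3U(x)\le8\cdot32^NKU(x).$$

The cubes $x+[-1,1]^N$ and $x+a+[-1,1]^N$ consist of such points $y$. Their symmetric difference has volume at most $2^NN/\sigma$. Thus

$$DU\le\frac{8N^2\,32^N}{\sigma}KU\le\frac{KU}{100},$$

and Lemma 2 holds.

Next we verify (6), with $\varepsilon=0$, for $\phi\in\mathcal F$ and the value $V$ of a fixed point. Let $a^{(i)}=(b_i,a_{-i})$. Since $\nabla\Phi$ is $\Lambda$-Lipschitz, expanding around $x+a$ gives

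$$\Phi(x+b)-\Phi(x+a)\le\sum_i\big[\Phi(x+a^{(i)})-\Phi(x+a)\big]+\Lambda|b-a|^2.$$

At a fixed point, $\mathbb E[KV(x+a^{(i)})-KV(x+a)]\le0$ for every $i$. Also,

$$\sum_i|w(x+a^{(i)})-w(x+a)|\le2Du(x).$$

As $\Phi=KV-w$, we obtain $\Delta\le2Du+4\Lambda\alpha^2$, which is (6).

The rest of Lemma 3, and steps 1–3 in the proof of Theorem 2, use the transition noise only through (D1)–(D3) and the bound $\mathbb E|z_1+\cdots+z_t|\le\sqrt{Nt}$ on a sum of $t$ noise vectors. This bound holds for uniform noise, so (3) follows. $\square$
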